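# Exact convergence criteria for perturbed quadratic functionals with a norm constraint

Claude

*Autonomous unpublished manuscript*

We minimize equi-coercive quadratic forms $\langle A_nx,x\rangle$ on a reflexive Banach space under the constraint $\|Sx-y\|\le\varepsilon$. Here $\varepsilon>0$ and $S$ is a bounded linear operator with dense range in an arbitrary Banach space $Y$. We prove that the values converge for every $y$ if and only if the multipliers do, and if and only if $SA_n^{-1}S^*$ converges strongly. For forms which are also equibounded we characterize the strong convergence of the solutions and, if $Y$ has the Radon–Nikodým property or $S$ is compact, their weak convergence. Pedemonte's sufficient condition for $Y=R^m$ is shown to be necessary for the joint convergence of values and solutions. It remains sufficient for all such perturbations exactly when $S$ is compact.

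## Introduction

We study the minimization of $\langle A_nx,x\rangle$ under the constraint $\|Sx-y\|\le\varepsilon$, where $\varepsilon>0$ and the positive operators $A_n$ are perturbations of $A_0$. Pedemonte [12], continuing her work [11] on $\varepsilon=0$, considered equi-coercive and equibounded forms and a map $S$ onto the euclidean space $R^m$. Her main theorem states that the values and multipliers converge, and the solutions converge weakly, provided that

$$A_n^{-1}S^*p\rightharpoonup A_0^{-1}S^*p\quad\text{for every }p. \tag{P}$$

This is a constrained version of G-convergence (see [3]). We replace $R^m$ by any Banach space $Y$, let $S$ be any bounded operator with dense range, and look for conditions which are both necessary and sufficient for convergence at every $y$. This covers constraints on a whole trajectory or on its derivative, and the residual method for inverse problems.

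Two lines of later work are close to ours. Grasmair, Haltmeier and Scherzer [9] give sufficient conditions for the stability of very general problems of this type, with a fixed objective and locally uniform perturbations of the constraint map. Converse theorems are known in the theory of Mosco convergence, but they depend on the norm. They hold for Moreau envelopes in Hilbert spaces and in suitably normed reflexive spaces [1]. In a reflexive space, convergence of the distances from convex sets implies their Mosco convergence exactly when the dual norm has the Kadec–Klee property [4], [5]. For a Hilbert space $Y$ our criteria for the values are close to these classical results. The main new point is that for quadratic forms no assumption on the norm is needed.

In the first section we prove, for equi-coercive forms and arbitrary $Y$, that convergence of the values, convergence of the multipliers and strong convergence of $SA_n^{-1}S^*$ are equivalent (theorem 1). For reflexive $Y$ we also remove the equi-coercivity and let $S$ vary (theorem 2). We test the problem at strongly exposed points and conclude by linearity. A similar device was used by Megrelishvili [10] to compare operator topologies on groups of operators.

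In the second section, for forms which are also equibounded, we characterize the strong convergence of the solutions for arbitrary $Y$ (theorem 3). We characterize their weak convergence when $Y$ has the Radon–Nikodým property, in particular when it is reflexive, or when $S$ is compact (theorem 4). An example shows that this criterion fails in $c_0$. In the remaining cases we have no criterion for the weak convergence of the solutions alone.

In the third section we give error estimates for surjective $S$ and equibounded forms. In the fourth we apply the criteria to the linear regulator problem.

## Notations, statement of the problem and assumptions

Let $X$ and $Y\ne\{0\}$ be real Banach spaces, with $X$ reflexive, and fix $\varepsilon>0$. Let $S:X\to Y$ be bounded and linear with dense range, so that $S^*$ is injective. The operators $A_n:X\to X^*$, $n\ge0$, are bounded, linear and symmetric. We write $f_n(x)=\langle A_nx,x\rangle$ and assume that for some $\alpha>0$

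$$f_n(x)\ge\alpha\|x\|^2\quad\text{for all }n,\ x. \tag{1}$$

Only from section 2 on do we also assume that

$$f_n(x)\le\omega\|x\|^2\quad\text{for all }n,\ x. \tag{2}$$

By (1), $\|A_n^{-1}\|\le1/\alpha$. By (2), $\langle u,A_n^{-1}u\rangle\ge\|u\|^2/\omega$. We put

$$R_n=A_n^{-1}S^*:Y^*\to X,\qquad T_n=SR_n:Y^*\to Y.$$

Then $T_n$ is symmetric and $\langle p,T_np\rangle=f_n(R_np)>0$ for $p\neq0$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence.

For $y\in Y$, the $n$-th problem is to minimize $f_n$ on $\{x:\|Sx-y\|\le\varepsilon\}$. It has a unique solution $x_n(y)$, with value $v_n(y)$. Its multiplier $\lambda_n(y)$ is defined below. We omit $y$ when it is fixed. The conclusions of theorem 1 of [12] are

$$v_n(y)\to v_0(y)\quad\text{for every }y\in Y, \tag{V}$$

$$\lambda_n(y)\to\lambda_0(y)\quad\text{for every }y\in Y, \tag{M}$$

$$x_n(y)\rightharpoonup x_0(y)\quad\text{for every }y\in Y. \tag{W}$$

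## Standard facts

Say that $p\in Y^*$ is *normal at* $r\in Y$ if $\|r\|\le\varepsilon$ and $\langle p,r\rangle=\varepsilon\|p\|$. Slater's condition holds because the range of $S$ is dense. By Fenchel duality [7], $x_n$ is therefore characterized by the existence of $p_n=p_n(y)\in Y^*$ such that

$$x_n=R_np_n,\qquad p_n\text{ is normal at }r_n:=y-T_np_n. \tag{3}$$

The functional $p_n$ is unique, and it vanishes exactly when $\|y\|\le\varepsilon$. The number $\lambda_n=\|p_n\|/\varepsilon$ is the Lagrange multiplier of the constraint $\|Sx-y\|^2\le\varepsilon^2$, as in [12]. From (3) we obtain

$$v_n=\langle p_n,T_np_n\rangle=\langle p_n,y\rangle-\varepsilon\|p_n\|, \tag{4}$$

$$p_n(r+T_np)=p\quad\text{whenever }p\text{ is normal at }r. \tag{5}$$

The dual functional, familiar from approximate controllability [8], is

$$D_n(p,y)=2\langle p,y\rangle-2\varepsilon\|p\|-\langle p,T_np\rangle.$$

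Expanding the right-hand side below and using (4) gives

$$v_n(y)-D_n(p,y)=\langle p-p_n,T_n(p-p_n)\rangle+2\big(\varepsilon\|p\|-\langle p,r_n\rangle\big). \tag{6}$$

So $v_n(y)=\max_pD_n(p,y)$, and the maximum is attained only at $p_n$. Thus $v_n$ is convex, finite and lower semicontinuous, hence continuous. Since $2\varepsilon\|p\|+\langle p,T_np\rangle$ is convex and weak* lower semicontinuous, $2p_n(y)$ is the only subgradient of $v_n$ at $y$. It is therefore the Gâteaux derivative.

A functional *strongly exposes* a set at a point if every maximizing sequence in the set converges strongly to that point. We use the following theorem of Phelps [13] and Bourgain [6].

*In a Banach space with the Radon–Nikodým property, in particular in a reflexive one, every nonempty bounded closed convex set is the closed convex hull of its strongly exposed points. Its strongly exposing functionals form a dense $G_\delta$ subset of the dual.*

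We apply this to the weakly compact convex set $K=\{S^*p:\|p\|\le1\}\subset X^*$. Let $E$ be the set of $q\in Y^*$ such that $S^*q$ is a strongly exposed point of $K$. Then

$$K=\overline{\rm co}\,S^*E,$$

and every $q\in E$ is an extreme point of the unit ball of $Y^*$.

For $q\in E$ choose $w\in X$ strongly exposing $K$ at $S^*q$. The maximum of $w$ on $K$ is $\|Sw\|$, which is positive since $K\ne\{0\}$. We normalize it to be $\varepsilon$. Then $q$ is normal at $Sw$, and for each fixed $t\ge0$

$$\|S^*\pi-tS^*q\|\to0\quad\text{as}\quad\big|\|\pi\|-t\big|+\big|\langle\pi,Sw\rangle-t\varepsilon\big|\to0. \tag{7}$$

For $t>0$ this is the definition applied to $\pi/\|\pi\|$, and for $t=0$ it is obvious.

## 1. Convergence of values and multipliers

We begin with three lemmas. Their proofs do not use that $\alpha$ and $S$ are independent of $n$.

**LEMMA 1.** *Fix $n$ and $y$. If $z\in X$ and $\|y-Sz\|\le3\varepsilon/4$, then*

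$$\varepsilon\|p_n\|\le f_n(z). \tag{8}$$

*Given $\pi\in Y^*$ and $r\in Y$ with $\|r\|\le\varepsilon$, put*

$$d=T_n\pi+r-y,\qquad\delta=\varepsilon\|\pi\|-\langle\pi,r\rangle+\langle\pi-p_n,d\rangle.$$

*Then*

$$f_n(x_n-R_n\pi)\le\delta,\qquad0\le v_n(y)-D_n(\pi,y)\le2\delta. \tag{9}$$

Proof. By (4),

$$\varepsilon\|p_n\|+v_n=\langle p_n,y-Sz\rangle+\langle A_nx_n,z\rangle\le\tfrac34\varepsilon\|p_n\|+v_n+\tfrac14f_n(z),$$

which gives (8). Next, the three numbers

$$g=\langle\pi-p_n,T_n(\pi-p_n)\rangle=f_n(x_n-R_n\pi),\qquad a=\varepsilon\|\pi\|-\langle\pi,r_n\rangle,\qquad b=\langle p_n,r_n-r\rangle$$

are nonnegative by (3). Since $T_n(\pi-p_n)=d+r_n-r$, we have $g+a+b=\delta$. By (6), $v_n-D_n(\pi,y)=g+2a$, and (9) follows, q.e.d. ∎

**LEMMA 2.** *Conditions* (V) *and* (M) *are equivalent. They imply that $p_n(y)$ converges weakly\* to $p_0(y)$ for every $y$.*

Proof. Assume (V). For $h\in Y$ and $s>0$ we have $2s\langle p_n,h\rangle\le v_n(y+sh)-v_n(y)$. Letting $n\to\infty$ and then $s\to0$ gives $\limsup\langle p_n,h\rangle\le\langle p_0,h\rangle$. The same holds for $-h$, so $p_n$ converges weakly* to $p_0$. Then (4) gives (M).

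Conversely, let $\|y\|>\varepsilon$, the other case being trivial. The function

$$s\mapsto s^2v_n(y/s)=\max_p\big[2\langle p,y\rangle-2s\varepsilon\|p\|-\langle p,T_np\rangle\big]$$

is convex for $s>0$ and vanishes for $s\ge\|y\|/\varepsilon$. The maximum is attained at $s\,p_n(y/s)$, so $-2\varepsilon^2s\lambda_n(y/s)$ is a subgradient at $s$. Hence $s\lambda_n(y/s)$ is nonincreasing in $s$, and

$$v_n(y)=2\varepsilon^2\int_1^{\|y\|/\varepsilon}s\,\lambda_n(y/s)\,ds.$$

The integrand is at most $\lambda_n(y)$. So (M) implies (V) by dominated convergence, q.e.d. ∎

**LEMMA 3.** *Assume that*

$$\text{for every }p\in Y^*\text{ there are }\pi_n\to p\text{ with }T_n\pi_n\to T_0p. \tag{G}$$

*Then* (V) *holds. If $\pi_n$ is such a sequence for $p=p_0(y)$, then $f_n(x_n(y)-R_n\pi_n)\to0$.*

Proof. The functional $\sigma=p_0(2y)/2$ satisfies $\|y-T_0\sigma\|\le\varepsilon/2$. Let $\sigma_n$ correspond to $\sigma$ by (G). For large $n$ we may take $z=R_n\sigma_n$ in (8). Since $f_n(R_n\sigma_n)=\langle\sigma_n,T_n\sigma_n\rangle$ is bounded, so is $p_n$.

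Now use (9) with $\pi=\pi_n$ and $r=r_0$. Then $d=T_n\pi_n-T_0p_0\to0$, and so $\delta\to0$. Finally $D_n(\pi_n,y)\to D_0(p_0,y)=v_0(y)$, q.e.d. ∎

**THEOREM 1.** *Assume* (1). *Then each of* (V) *and* (M) *is equivalent to*

$$SA_n^{-1}S^*p\to SA_0^{-1}S^*p\quad\text{strongly in }Y,\text{ for every }p\in Y^*. \tag{T}$$

*If* (T) *holds, then*

$$x_n(y)-R_np_0(y)\to0\quad\text{for every }y. \tag{10}$$

*In that case* (W) *is equivalent to* (P), *and $x_n(y)\to x_0(y)$ for every $y$ if and only if $R_np\to R_0p$ for every $p$.*

Proof. Condition (T) gives (G) with $\pi_n=p$. So it implies (V), (M) and (10), by lemmas 2 and 3 and by (1).

Assume (V). Take $q\in E$ with its vector $w$, let $t>0$, and put

$$y_t=Sw+tT_0q. \tag{11}$$

By (5), $p_0(y_t)=tq$. By lemma 2, the functionals $p_n=p_n(y_t)$ satisfy $\|p_n\|\to t$ and $\langle p_n,Sw\rangle\to t\varepsilon$. Hence $S^*p_n\to tS^*q$ by (7). Since $\|A_n^{-1}\|\le1/\alpha$, it follows that

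$$T_np_n-tT_nq\to0.$$

On the other hand, $T_np_n-tT_0q=Sw-r_n$ has norm at most $2\varepsilon$. Therefore

$$\limsup_n\|T_nq-T_0q\|\le2\varepsilon/t.$$

As $t$ is arbitrary, $T_nq\to T_0q$.

By (1), the set of $u\in X^*$ with $S(A_n^{-1}-A_0^{-1})u\to0$ is a closed linear subspace. It contains $S^*E$, hence $K$, hence $S^*Y^*$. This is (T).

Under (T), formula (10) shows that weak or strong convergence of $R_np$ to $R_0p$ for all $p$ gives the same convergence of the solutions. Conversely, (10) with $y=y_1$ from (11) transfers the convergence of the solutions to $R_nq$, for $q\in E$. The closed subspace argument extends it to all of $Y^*$, q.e.d. ∎

REMARK. Thus (V), (M) and (W) hold together if and only if (P) and (T) hold. If $S$ is compact then (P) implies (T). So theorem 1 contains theorems 1 and 2 of [12] and their converses, without assumption (2). Note also that if (V) holds for one radius and one norm, it holds for every positive radius and every equivalent norm on $Y$.

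For reflexive $Y$ all uniformity can be dropped.

**THEOREM 2.** *Let $Y$ be reflexive. Allow the constant $\alpha>0$ in* (1) *and the operator $S=S_n$, with dense range, to depend on $n$, and put $T_n=S_nA_n^{-1}S_n^*$. Then* (V), (M) *and* (G) *are equivalent.*

Proof. By lemmas 2 and 3 it suffices to deduce (G) from (V). The seminorms

$$\nu_n(p)=\inf_\pi\big(\|\pi-p\|+\|T_n\pi-T_0p\|\big)$$

are at most $(1+\|T_0\|)\|p\|$. So the $p$ with $\nu_n(p)\to0$ form a closed subspace, and (G) says that it is all of $Y^*$. It is enough to show that it contains every strongly exposed point $q$ of the unit ball of $Y^*$.

Let $r\in Y$ with $\|r\|=\varepsilon$ strongly expose this ball at $q$, and take $y=r+tT_0q$ with $t>0$. By (5) and lemma 2, $\|p_n\|\to t$ and $\langle p_n,r\rangle\to t\varepsilon$. Hence $p_n/t\to q$. Moreover

$$\|T_n(p_n/t)-T_0q\|=\|r-r_n\|/t\le2\varepsilon/t.$$

So $\limsup\nu_n(q)\le2\varepsilon/t$ for every $t>0$, q.e.d. ∎

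## 2. Convergence of solutions

From now on (1) and (2) are assumed. By (8), the sequence $p_n(y)$ is then bounded for each $y$.

Multiplying $A_n$ by a positive number does not change the solutions, so (P) cannot be necessary for (W). One factor is not always enough to account for this. If $X=Y=R^2$ with the maximum norm and $S$ is the identity, all positive diagonal matrices give the same solutions.

We therefore divide $E$ into *blocks* $E_j$. These are the classes of the smallest equivalence relation which relates $q$ and $q'$ whenever $\langle q',T_0q\rangle\ne0$. They do not depend on the perturbations. For $q\in E$ put

$$\beta_n(q)=\frac{\langle q,T_0q\rangle}{\langle q,T_nq\rangle}\in[\alpha/\omega,\ \omega/\alpha].$$

**LEMMA 4.** *Let $q\in E$ and let $y_t$ be given by* (11). *Then*

$$\sup_n\big\|t^{-1}x_n(y_t)-\beta_n(q)R_nq\big\|\to0\quad\text{as }t\to0+.$$

*Consequently, if $x_n(y)\to x_0(y)$ for every $y$ in a topology defined by continuous seminorms on $X$, then $\beta_n(q)R_nq\to R_0q$ in that topology.*

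Proof. Since $\langle q,y_t\rangle>\varepsilon$, we have $p_n\ne0$. Put $q_n=p_n/\|p_n\|$. The point $tR_0q$ is feasible, so (1) and (2) give $\|x_n\|\le Ct$, with $C$ independent of $n$ and $t$.

We have $r_n=Sw+tT_0q-Sx_n$ and $\langle q_n,r_n\rangle=\varepsilon$. Hence $\langle q_n,Sw\rangle\to\varepsilon$ as $t\to0$, uniformly in $n$. By (7), $S^*q_n\to S^*q$ uniformly in $n$.

The inequalities $\langle q,r_n\rangle\le\langle q,Sw\rangle$ and $\langle q_n,r_n\rangle\ge\langle q_n,Sw\rangle$ can be written as

$$\|p_n\|\langle q,T_nq_n\rangle\ge t\langle q,T_0q\rangle,\qquad\|p_n\|\langle q_n,T_nq_n\rangle\le t\langle q_n,T_0q\rangle.$$

Since $\langle q,T_nq\rangle\ge\|S^*q\|^2/\omega>0$, they show that $\|p_n\|/t-\beta_n(q)\to0$ uniformly in $n$. The first assertion follows from $x_n=\|p_n\|R_nq_n$. The second follows from the first, because $x_0(y_t)=tR_0q$, q.e.d. ∎

**THEOREM 3.** *Assume* (1) *and* (2). *Let $\tau$ be either the strong topology of $X$, or the topology generated by the weak topology and the seminorm $\|Sx\|$. The following are equivalent:*

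(i) *$x_n(y)\to x_0(y)$ in $\tau$ for every $y$;*

(ii) *$\beta_n(q)R_nq\to R_0q$ in $\tau$ for every $q\in E$;*

(iii) *there are numbers $\beta_{nj}>0$ such that $\beta_{nj}R_nq\to R_0q$ in $\tau$, for every $j$ and every $q\in E_j$.*

*If $Y^*$ is strictly convex, these conditions hold if and only if there are numbers $\beta_n>0$ with $\beta_nR_np\to R_0p$ in $\tau$ for every $p\in Y^*$.*

Proof. Lemma 4 shows that (i) implies (ii).

Assume (ii), and let $q,q'\in E$ with $\langle q',T_0q\rangle\ne0$. By symmetry of $T_n$, both $\beta_n(q)\langle q',T_nq\rangle$ and $\beta_n(q')\langle q',T_nq\rangle$ tend to this number. So $\beta_n(q)/\beta_n(q')\to1$, and the same then holds for any two points of one block. Choosing $q_j\in E_j$ and $\beta_{nj}=\beta_n(q_j)$ gives (iii).

Assume (iii). Pairing with $S^*q_j$ gives $\beta_{nj}/\beta_n(q_j)\to1$, so we may suppose that $\beta_{nj}\in[\alpha/\omega,\omega/\alpha]$. Let $V_j$ be the closed linear span of $S^*E_j$. By equiboundedness,

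$$\beta_{nj}A_n^{-1}u\to A_0^{-1}u\quad\text{in }\tau,\text{ for every }u\in V_j. \tag{12}$$

The scalar product $\langle u,A_0^{-1}u'\rangle$ makes $X^*$ a Hilbert space with an equivalent norm. In it the $V_j$ are mutually orthogonal, and their closed span contains $K$. Let $P_j$ be the orthogonal projection on $V_j$.

Let $\gamma$ be the gauge of $K$, so that $\gamma(S^*p)=\|p\|$ and $\gamma=+\infty$ outside $S^*Y^*$. The function $\sum_j\gamma(P_ju)$ is convex and lower semicontinuous, and it equals $1$ on $S^*E$. So it is at most $1$ on $K$. Since $S^*$ is injective, every $p\in Y^*$ can therefore be written as

$$p=\sum_jp^j,\qquad S^*p^j=P_jS^*p\in V_j,\qquad\sum_j\|p^j\|\le\|p\|. \tag{13}$$

Apply this to $p=p_0(y)$. From

$$\varepsilon\|p\|=\sum_j\langle p^j,r_0\rangle\le\varepsilon\sum_j\|p^j\|\le\varepsilon\|p\|$$

we see that each $p^j$ is normal at $r_0$. Hence the functionals $\pi_n=\sum_j\beta_{nj}p^j$ are normal at $r_0$, and they are bounded.

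By (12) and dominated convergence of the series, $R_n\pi_n\to x_0$ in $\tau$. In particular $T_n\pi_n\to T_0p_0$ strongly. In (9), with $\pi=\pi_n$ and $r=r_0$, we then have $\delta\to0$. So $x_n-R_n\pi_n\to0$ strongly, which proves (i).

Finally, if $q$ and $q'$ lie in different blocks, (13) gives $\|q+q'\|\ge2$. This is impossible when $Y^*$ is strictly convex. In that case there is one block, and (12) applies to all of $S^*Y^*$, q.e.d. ∎

The second topology of theorem 3 requires $Sx_n\to Sx_0$ in addition to (W). For a large class of spaces this is automatic, whatever the norm.

**THEOREM 4.** *Assume* (1) *and* (2). *Suppose that $Y$ has the Radon–Nikodým property or that $S$ is compact. Then* (W) *implies $Sx_n(y)\to Sx_0(y)$ for every $y$. Hence* (W) *holds if and only if there are numbers $\beta_{nj}>0$ such that*

$$\beta_{nj}R_nq\rightharpoonup R_0q,\qquad\beta_{nj}T_nq\to T_0q\qquad\text{for every }j\text{ and every }q\in E_j.$$

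Proof. The compact case is immediate. Let $Y$ have the Radon–Nikodým property and assume (W). By lemma 4, $\beta_n(q)R_nq\rightharpoonup R_0q$ for $q\in E$. By theorem 3 it remains to prove that $\beta_n(q)T_nq\to T_0q$. It suffices to do so along an arbitrary free ultrafilter on the integers. We write Lim for the limit along it.

*Step 1.* Let $\Gamma\subset Y^*$ be the dense $G_\delta$ set of functionals which strongly expose the ball of radius $\varepsilon$ in $Y$. Let $p\in\Gamma$ expose it at $r$, and take $y=r+T_0p$. By (5), $r_0=r$. By (W), $\langle p,r_n\rangle\to\langle p,r\rangle$, so $r_n\to r$. The bounded sequence $p_n=p_n(y)$ thus satisfies

$$T_np_n\to T_0p,\qquad\varepsilon\|p_n\|-\langle p_n,r\rangle\to0. \tag{14}$$

*Step 2.* Call a bounded sequence $\pi_n$ in $Y^*$ *adapted to* $p$ if $T_n\pi_n\to T_0p$. The $p$ which have an adapted sequence form a linear subspace containing $\Gamma$. By Baire's theorem $\Gamma-\Gamma=Y^*$, so every $p$ has one. For an adapted sequence,

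$$\omega^{-1}\|S^*\pi_n\|^2\le\langle\pi_n,T_0p\rangle+o(1)\le\alpha^{-1}\|S^*\pi_n\|\,\|S^*p\|+o(1),$$

whence $\limsup\|S^*\pi_n\|\le(\omega/\alpha)\|S^*p\|$.

Applied to the difference of two sequences adapted to $p$, this shows that the weak* limit $Up=\operatorname{Lim}\pi_n$ depends only on $p$. The map $U:Y^*\to Y^*$ is linear, and $\|S^*Up\|\le(\omega/\alpha)\|S^*p\|$. Since $S^*$ is injective, $U$ has a closed graph. So it is bounded.

*Step 3.* For $p\in\Gamma$, (14) gives

$$\varepsilon\operatorname{Lim}\|p_n\|=\langle Up,r\rangle\le\varepsilon\|Up\|\le\varepsilon\operatorname{Lim}\|p_n\|.$$

Thus $\operatorname{Lim}\|p_n\|=\|Up\|$, and $Up$, like $p$, is normal at $r$. It follows that

$$\|p+sUp\|=\|p\|+s\|Up\|\quad\text{for }s\ge0. \tag{15}$$

By density, (15) holds for every $p\in Y^*$.

Let $q\in E$. Choose $s>0$ with $s\|U\|<1$ and solve $q=p+sUp$ for $p$, which is nonzero. By (15), $\|p\|+s\|Up\|=1$. Since $q$ is an extreme point of the unit ball, $p$ and $Up$ are nonnegative multiples of $q$. So $Uq=\kappa q$ for some $\kappa\ge0$.

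*Step 4.* Take $p^k\in\Gamma$ with $p^k\to q$, and let $(p_n^k)_n$ be the corresponding sequences of step 1. As $k\to\infty$,

$$\operatorname{Lim}\|p^k_n\|=\|Up^k\|\to\kappa,\qquad\operatorname{Lim}\langle p_n^k,Sw\rangle=\langle Up^k,Sw\rangle\to\kappa\varepsilon.$$

By (7), $\operatorname{Lim}\|S^*(p_n^k-\kappa q)\|\to0$ as $k\to\infty$. By (14),

$$\operatorname{Lim}\|\kappa T_nq-T_0q\|\le\alpha^{-1}\|S\|\operatorname{Lim}\|S^*(p_n^k-\kappa q)\|+\|T_0(p^k-q)\|.$$

So the left side is zero. Pairing with $q$ gives $\kappa=\operatorname{Lim}\beta_n(q)$. Hence $\operatorname{Lim}\|\beta_n(q)T_nq-T_0q\|=0$, q.e.d. ∎

REMARK. Decompositions such as (13), and operators for which the extreme points of the dual ball are eigenvectors, come from M-structure theory [2]. No result of that theory was used.

In the setting of [12], theorems 1, 3 and 4 read as follows.

**COROLLARY 1.** *Assume* (1) *and* (2), *and let $Y$ be the euclidean space $R^m$. Each of* (V) *and* (M) *holds if and only if the matrices $SA_n^{-1}S^*$ converge to $SA_0^{-1}S^*$. The solutions converge weakly (strongly) for every $y$ if and only if there are $\beta_n>0$ such that $\beta_nA_n^{-1}u$ converges weakly (strongly) to $A_0^{-1}u$ for every $u\in S^*(R^m)$. Conditions* (V), (M) *and* (W) *hold together if and only if* (P) *holds.*

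We can also say exactly how far the original statement extends.

**COROLLARY 2.** *Fix $S$ and $A_0$. If $S$ is compact, then* (1) *and* (P) *imply* (V), (M) *and* (W). *If $S$ is not compact, there is an equi-coercive and equibounded sequence with $A_n^{-1}u\rightharpoonup A_0^{-1}u$ for all $u\in X^*$, for which* (V) *and* (M) *fail. If moreover $Y$ has the Radon–Nikodým property,* (W) *fails too.*

Proof. The first assertion follows from theorem 1. If $S$ is not compact, take $z_n\rightharpoonup0$ with $\|z_n\|\le1$ and $\inf\|Sz_n\|>0$. Fix $q\in E$ and $a\in X$ with $\langle q,Sa\rangle\ne0$ and $2\|a\|\,\|A_0\|<1$. For $n\ge1$ define

$$A_n^{-1}u=A_0^{-1}u+\langle u,a\rangle z_n+\langle u,z_n\rangle a.$$

These operators are symmetric, equi-coercive and equibounded, and $A_n^{-1}u\rightharpoonup A_0^{-1}u$. However, $T_nq-T_0q=\langle q,Sa\rangle Sz_n+o(1)$, so (T) fails. Since $\beta_n(q)\to1$, condition (ii) of theorem 3 fails as well. Theorems 1, 3 and 4 give the conclusion, q.e.d. ∎

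EXAMPLE. Let $X=\ell^2$, $Y=c_0$, $\varepsilon=1$, and let $S$ be the inclusion. Write $x=(\xi_i)$ and $y=(\eta_i)$. Fix $\theta>0$ and put

$$f_0(x)=f_1(x)=\sum_i\xi_i^2,\qquad f_n(x)=\sum_{i\ne n}\xi_i^2+(\xi_n-\theta\xi_1)^2\quad(n\ge2).$$

Conditions (1) and (2) hold. Let $n\ge2$ be so large that $|\eta_n|<1$, and put $I_i=[\eta_i-1,\eta_i+1]$.

The first coordinate of $x_n$ minimizes $\xi_1^2+{\rm dist}^2(\theta\xi_1,I_n)$ on $I_1$. This function is strictly convex and has its free minimum at $0$. So $\xi_1$ is the point of $I_1$ nearest to $0$, as it is for $x_0$. Thus $x_n$ and $x_0$ differ only in the $n$-th coordinate. For $x_0$ this coordinate is $0$, and for $x_n$ it is the point of $I_n$ nearest to $\theta\xi_1$.

Therefore (W) holds, while $Sx_n\not\to Sx_0$ when $|\eta_1|>1$. The hypothesis on $Y$ or $S$ in theorem 4 cannot be omitted.

Moreover $v_n-v_0\to(\theta|\xi_1|-1)_+^2$, so the values converge exactly when $|\eta_1|\le1+1/\theta$. Since $\theta$ is arbitrary, no bounded set of data can replace "every $y$" in theorem 1.

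## 3. Error estimates

Let $S$ be onto. Then $Y$ is reflexive, and $\|S^*p\|^2\ge c\|p\|^2$ for some $c>0$. With $\mu=\omega/c$ we have $\|p\|^2\le\mu\langle p,T_np\rangle$. Hence (4) gives

$$\|p_n(y)\|\le\mu(\|y\|-\varepsilon)_+. \tag{16}$$

**THEOREM 5.** *Assume* (1) *and* (2), *and let $S$ be onto. Given $y$, put $d_n=(T_n-T_0)p_0$. Then*

$$\|x_n-x_0\|\le\|(R_n-R_0)p_0\|+\sqrt{\mu/\alpha}\,\|d_n\|,\qquad\varepsilon|\lambda_n-\lambda_0|\le\mu\|d_n\|,$$

$$0\le v_n-v_0+\langle p_0,d_n\rangle\le2\mu\|d_n\|^2.$$

*If $\Delta_n=\sup_{\|p\|\le1}|\langle p,(T_n-T_0)p\rangle|$, then for every $\rho>0$*

$$\Big(\frac{\alpha\rho}{\|S\|^2}\Big)^2\Delta_n\le\sup_{\|y\|\le\varepsilon+\rho}|v_n(y)-v_0(y)|\le(\mu\rho)^2\Delta_n.$$

Proof. In (9) take $\pi=p_0$ and $r=r_0$. Then $\delta=\langle p_0-p_n,d_n\rangle$ and $D_n(p_0,y)=v_0-\langle p_0,d_n\rangle$. Since

$$\|p_n-p_0\|^2\le\mu\delta\le\mu\|p_n-p_0\|\,\|d_n\|,$$

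we get $\|p_n-p_0\|\le\mu\|d_n\|$ and $\delta\le\mu\|d_n\|^2$. The first three estimates follow from (9) and (1).

By (6),

$$\langle p_n,(T_n-T_0)p_n\rangle\le v_0-v_n\le\langle p_0,(T_n-T_0)p_0\rangle. \tag{17}$$

Together with (16) this gives the upper bound.

Now let $\|p\|\le\alpha\rho/\|S\|^2$. By reflexivity, $p$ is normal at some $r$. Both $r+T_0p$ and $r+T_np$ have norm at most $\varepsilon+\rho$. By (5), $p_0=p$ for the first of these data and $p_n=p$ for the second. So (17) gives $|v_n-v_0|\ge|\langle p,(T_n-T_0)p\rangle|$ for one of them. This proves the lower bound, q.e.d. ∎

REMARK. For $\varepsilon>0$, theorem 5 of [12] bounds $\|x_n-x_0\|$ by a multiple of $\|(A_n-A_0)x_0\|$. This quantity need not vanish in the limit when $R_n$ converges strongly to $R_0$. The bound above does.

## 4. Application to the linear regulator

Consider controls $u\in X=L^2(0,1;R^k)$, the system

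$$\dot z=G(t)z+B(t)u,\qquad z(0)=0,$$

and the costs $\int_0^1u'Q_n(t)u\,dt$. As in [12], $G\in L^1$, $B\in L^2$, and the $Q_n$ are measurable symmetric matrices with $\alpha I\le Q_n\le\omega I$. Let $F$ be a fundamental matrix of $\dot z=Gz$. We compare three constraints:

$$\text{(a) }\ |Hz(1)-y|\le\varepsilon,\qquad\text{(b) }\ \max_t|z(t)-y(t)|\le\varepsilon,\qquad\text{(c) }\ \int_0^1|\dot z-y|\,dt\le\varepsilon.$$

In (a) we assume that $u\mapsto Hz(1)$ is onto $R^m$, and we put $N(t)=HF(1)F(t)^{-1}B(t)$. In (b) and (c) we assume that $B(t)$ is injective for almost every $t$. The data $y$ then range over the closure of the trajectories in the uniform norm, or of their derivatives in $L^1$, respectively.

**COROLLARY 3.** *Under these assumptions, the optimal costs converge for every $y$ if and only if*

- *in case* (a), $\int_0^1NQ_n^{-1}N'\,dt\to\int_0^1NQ_0^{-1}N'\,dt$;
- *in case* (b), $Q_n^{-1}\rightharpoonup Q_0^{-1}$ *in* $L^2$;
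- *in case* (c), $Q_n\to Q_0$ *in measure.*

*In case* (a) *the optimal controls converge weakly for every $y$ if and only if $\beta_nQ_n^{-1}N'\rightharpoonup Q_0^{-1}N'$ in $L^2$ for some numbers $\beta_n>0$.*

Proof. In case (a), $S^*p=N'p$ and corollary 1 applies.

In the other two cases $S$ is injective, so $S^*Y^*$ is dense in $X^*=X$. Thus (T) means that $S(Q_n^{-1}-Q_0^{-1})u\to0$ for every $u\in X$. Let $u_n$ be a bounded sequence in $X$, with trajectories $z_n$.

In case (b), $S$ is compact by the Ascoli theorem. So $Su_n\to0$ if and only if $u_n\rightharpoonup0$.

In case (c), the state equation and Gronwall's lemma show that $\dot z_n\to0$ in $L^1$ if and only if $Bu_n\to0$ in $L^1$. Since $B(t)$ is injective and the functions $Bu_n$ are equi-integrable, this holds if and only if $u_n\to0$ in measure.

Apply these equivalences to $u_n=(Q_n^{-1}-Q_0^{-1})u$. Constant controls $u$ show that the stated conditions are necessary, and the uniform bounds on $Q_n$ show that they are sufficient, q.e.d. ∎

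EXAMPLE. Let $Q_n(t)=Q(nt)$, where $Q$ is periodic and not almost everywhere constant. Under (a) and (b) the costs converge to those of the harmonic mean of $Q$. Under (c), the proof above shows that (T) would force $Q_n^{-1}u$ to converge in measure for every $u$, which is false. So no bounded coercive symmetric operator $A_0$, local or not, gives the limit of the costs for every $y$.
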